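\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rext}{\mathcal{R}^{e}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\nf}{{\downarrow}}
\newcommand{\hto}{\stackrel{h}{\rightarrow}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\pred}{\mathsf{pred}}

\title{Intruder Deduction for Locally Stable Theories:\\ Normal Forms Are Needed, Computability Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
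\maketitle

\begin{abstract}
A theory is locally stable if every finite set of messages has a finite and computable saturated set. Ayala-Rinc\'on, Fern\'andez and Nantes-Sobrinho added the requirement that this set contain the normal forms of its members. We ask whether decidability of the intruder deduction problem (IDP) really depends on computability, and whether it really depends on normal forms. Our theories are given by finite AC-convergent rewrite systems, all function symbols are public, and the intruder's fresh names may occur in contexts and in sums.

Computability can be dropped. A single algorithm decides IDP for every theory in which each finite set of messages has a finite \emph{basis}: a set of deducible ground terms from which all deducible normal forms can be built. Every saturated set contains a basis. If all AC symbols have inverses, a second algorithm halts on exactly those sets of messages that have a finite basis. Without inverses this is impossible: for a fixed theory with one AC symbol, IDP is undecidable on a family of inputs that all have finite saturated sets.

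Normal forms cannot be dropped. We give a theory with undecidable IDP that satisfies the original definition of Abadi and Cortier, with saturated sets computable in polynomial time.
\end{abstract}

\section*{Introduction}

In the Dolev--Yao model~\cite{DY}, messages are terms and cryptographic primitives are described by an equational theory $E$. The \emph{intruder deduction problem} (IDP) asks whether a message $M$ can be obtained from a finite set $\Gamma$ of observed messages by applying function symbols modulo $E$. The problem is undecidable even for convergent theories, and Abadi and Cortier~\cite{AC} proposed \emph{local stability} as a general sufficient condition for decidability. Their condition allows associative-commutative (AC) symbols. It asks for a finite set $sat(\Gamma)$ of deducible terms that is closed, in a suitable sense, under rewriting at the head of small contexts.

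The version of the definition used by Ayala-Rinc\'on, Fern\'andez and Nantes-Sobrinho~\cite{AFN,AFNj} makes two further demands. The set $sat(\Gamma)$ must be \emph{computable}, as in~\cite{AC}, and it must contain the \emph{normal forms} of its members. The second demand was introduced in~\cite{AFN} to repair a gap in a proof of~\cite{AC}. Both are used in the decidability proof. We ask whether they are needed for decidability itself.

The first demand leaves the main algorithmic task to the user, who has to supply a saturation procedure for each theory. Without AC symbols this can be avoided, because only finitely many redexes have to be inspected for a given candidate set. With AC symbols there are infinitely many. For example, if $\sub(x+y,y)\to g(x)$ is a rule and $\Gamma=\{a+b,\,b\}$, then the intruder obtains $g(a+\dots+a)$ for any number of copies of $a$, although he cannot build these sums. Further rules may release something new only when the number of copies is very large. So even when saturation is known to end, it is not clear how to tell that it has ended.

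\medskip\noindent\textbf{Related Work.}
The closest result is due to Baudet, Cortier and Delaune~\cite{YAPA}, who point out that the algorithm of~\cite{AC} has to be adapted to each theory. Their procedure YAPA takes any convergent system \emph{without} AC symbols. Provided that it does not fail, it terminates on a given input exactly when the deducible terms have a finite representation, which is essentially what we call a finite basis. The procedure of Ciob\^ac\u{a}, Delaune and Kremer~\cite{CDK} is also generic and also excludes AC symbols. With AC symbols there are procedures for particular families, such as monoidal theories and disjoint unions~\cite{CD}. For locally stable theories with inverses,~\cite{AFN,AFNj} study the cost of deciding IDP once $sat(\Gamma)$ is available. We know of no earlier algorithm that works for all locally stable theories with AC symbols from the rewrite rules alone.

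Local stability remains in use~\cite{BDEMR,DT}. In~\cite[Definition~2.7 and Theorem~2.8]{BDEMR}, the decidability theorem of~\cite{AC} is restated for systems without AC symbols, with no condition on normal forms. We know of no earlier counterexample to that statement.

\medskip\noindent\textbf{Contributions.}
Throughout, theories are given by finite AC-convergent systems, all function symbols are public, and the intruder may use fresh names in contexts and in sums.
\begin{itemize}
\item One algorithm, given the rules and $\Gamma$, computes a basis of $\Gamma$ and so decides IDP, in every theory in which all finite sets of messages have finite bases (Theorem~\ref{thm:uniform}). The mere existence of finite saturated sets is therefore enough. To recognise a basis of $\Gamma$, the algorithm uses bases of \emph{other} sets of messages, in which fresh secret names stand for the unbounded sums.
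\item If every AC symbol has inverses, or just a subtraction operation, no other sets are needed: a second algorithm halts on $\Gamma$ if and only if $\Gamma$ has a finite basis (Theorem~\ref{thm:inverses}). For deduction, this extends the termination criterion of~\cite{YAPA} to such theories, with no failure case.
\item Without subtraction, no algorithm has this property. For a fixed theory with one AC symbol, IDP is undecidable on a family of single messages, each of which has a finite saturated set (Theorem~\ref{thm:single}).
\item Without the condition on normal forms, local stability does not imply decidability, even in the absence of AC symbols (Theorem~\ref{thm:nf}). The gap found in~\cite{AFN} therefore affects the statement of~\cite{AC}, and not only its proof.
\end{itemize}
We claim no complexity bounds for the two algorithms.

\section{Preliminaries}

Terms are built from names, variables and the symbols of a finite signature $\Sigma$. A term is \emph{ground} if it has no variables, and $|t|$ is its number of symbols. Some binary symbols are declared AC, and \emph{terms are always taken modulo AC}. Accordingly, the set $st(S)$ of subterms of a set $S$ includes all partial sums. It is finite when $S$ is finite. A \emph{context} is built from $\Sigma$ and holes, each hole having size $1$.

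For an AC symbol $\oplus$, every term is the $\oplus$-sum of a unique nonempty multiset of terms not headed by $\oplus$, its \emph{$\oplus$-summands}. A sum may consist of a single term. When $\oplus$ is understood we identify a multiset with its sum, and $t\oplus w$ means $t$ if $w$ is empty. We write $m\cdot t$ for a sum of $m$ copies of $t$.

A theory $E$ is given by a finite set $\R$ of rules $l\to r$ without names, whose rewrite relation $\to$ on AC classes is terminating and confluent. We write $t\nf$ for the normal form of $t$, so that $s\approx_E t$ if and only if $s\nf=t\nf$. The constant $c_E$ is the maximum of the sizes of the two sides of the rules and of the arities plus one. For a set $U$ of terms, $t\to^* U$ means that $t\to^* u$ for some $u\in U$, and likewise for $\to^+$.

Let $\Rext$ consist of $\R$ and the rules $l\oplus y\to r\oplus y$, where $l\to r$ is in $\R$, $\oplus$ is AC and $y$ is a new variable. A \emph{head step} $s\hto t$ is an instance of a rule of $\Rext$.

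A \emph{substitution} sends variables to terms, and a \emph{replacement} sends names to terms. Rewriting is preserved by both. Normalisation commutes with injective renamings of names and variables, including those that turn names into variables. The \emph{height} $\hgt(t)$ is the greatest length of a rewrite sequence from $t$. It is finite by K\"onig's lemma, it decreases with each step, and it does not decrease when $t$ is instantiated or placed in a context.

For a set $S$ of terms, $\gen S$ is the least set that contains $S$ and all variables and is closed under the symbols of $\Sigma$. Thus names are secret, variables stand for the intruder's fresh names, and every term without names lies in $\gen S$. If $S$ is ground, $\gen S$ is closed under substitutions with values in $\gen S$. If $S$ is finite, membership in $\gen S$ is decidable, by trying the finitely many ways to decompose a term.

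The letter $\Gamma$ always denotes a finite nonempty set of ground normal forms. A term $M$ is \emph{deducible}, written $\Gamma\vdash M$, if $M\approx_E t$ for some $t\in\gen\Gamma$. When $M$ is ground, $t$ can be taken ground, by substituting a member of $\Gamma$ for its variables. So on ground terms this is the deduction relation of~\cite{AFN}, and IDP is the problem of deciding it.

\section{Deduction Problem without Computable Saturated Sets}

\subsection{Saturated Sets and Bases}

Let $sum(S)$ consist of the members of $S$, the variables, and, for each AC symbol $\oplus$, all $\oplus$-sums of these.

\begin{definition}[Saturated Set~\cite{AC,AFN}]\label{def:sat}
A finite set $S$ of ground terms is \emph{saturated for} $\Gamma$ if:
\begin{enumerate}
\item $\Gamma\subseteq S$;
\item every $f(t_1,\dots,t_k)\in st(S)$ with $t_1,\dots,t_k\in S$ belongs to $S$;
\item whenever $C[S_1,\dots,S_k]\hto M$ with $|C|\le c_E$ and all $S_i\in sum(S)$, we have $M\to^* C'[S'_1,\dots,S'_m]$ for some $C'$ with $|C'|\le c_E^2$ and some $S'_j\in sum(S)$;
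\item $t\nf\in S$ for every $t\in S$;
\item $\Gamma\vdash t$ for every $t\in S$.
\end{enumerate}
The theory is \emph{locally stable} if every $\Gamma$ has a saturated set and one can be computed from $\Gamma$.
\end{definition}

\begin{remark}
We follow~\cite{AC} in letting the intruder's fresh names occur in sums, whereas the sums in~\cite{AFN} are written without them. We also let each $S_i$ use its own AC symbol. Proposition~\ref{prop:sat} uses both conventions. They make no difference when there are no AC symbols.
\end{remark}

A decision procedure needs less than a saturated set.

\begin{definition}[Basis]
A \emph{basis} of $\Gamma$ is a set $S$ of deducible ground normal forms such that every deducible normal form, ground or not, lies in $\gen S$.
\end{definition}

Given a finite basis $S$, one decides $\Gamma\vdash M$ by testing whether $M\nf\in\gen S$.

The existence of a finite basis is a pure finiteness condition. Call a deducible normal form \emph{prime} if it is neither a variable nor of the form $f(t_1,\dots,t_k)$ with $f\in\Sigma$ and all $t_i$ deducible. Every basis contains the primes, and by induction on size every deducible normal form is built from primes and variables. If there are finitely many primes then they are ground, since renaming variables preserves primality. Hence \emph{$\Gamma$ has a finite basis if and only if it has finitely many primes}.

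Call a set $S$ of ground terms \emph{stable} if $t\nf\in\gen S$ for all $t\in\gen S$. Directly from the definitions, a set $S$ of deducible ground normal forms is a basis of $\Gamma$ if and only if $\Gamma\subseteq\gen S$ and $S$ is stable.

\begin{lemma}\label{lem:head}
Let $S$ be a set of ground terms, possibly infinite, that contains the normal forms of its members.
\begin{enumerate}
\item[(a)] Every reducible $t\in\gen S$ is a context filled with terms of $\gen S$, one of which is either a reducible member of $S$ or an instance of a left-hand side of $\Rext$.
\item[(b)] If $u\to^+\gen S$ for every $u\in\gen S$ that is an instance of a left-hand side of $\Rext$, then $S$ is stable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a construction of $t$ from $S$ and variables, take a lowest reducible node $u$. If $u\notin S$, then $u=f(u_1,\dots,u_k)$ with all $u_i$ normal. A redex in $u$ is then $u$ itself or, if $f$ is AC, a partial sum of $u$. In both cases $u$ is an instance of a left-hand side of $\Rext$.

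(b) By (a) and the hypotheses, $t\to^+\gen S$ for every reducible $t\in\gen S$. Conclude by termination.
\end{proof}

\subsection{Matching and Linear Diophantine Equations}

Call $S$ \emph{closed} if $st(S)\cap\gen S\subseteq S$. This is equivalent to condition~2 of Definition~\ref{def:sat}. The \emph{closure} $st(S)\cap\gen S$ of a finite set $S$ is closed and computable, and it has the same subterms and generates the same terms as $S$.

In this subsection $S$ is a finite closed set of ground terms and $A=st(S)$. For an AC symbol $\oplus$, let $A_\oplus$ be the set of members of $A$ not headed by $\oplus$. Let $v_\oplus(t)\in\mathbb N^{A_\oplus}$ be the multiset of those $\oplus$-summands of $t$ that lie in $A$. Let $W_\oplus$ be the submonoid of $\mathbb N^{A_\oplus}$ generated by the $v_\oplus(s)$ with $s\in S$.

\begin{lemma}\label{lem:member}
A term $t$ lies in $\gen S$ if and only if $v_\oplus(t)\in W_\oplus$ and all $\oplus$-summands of $t$ outside $A$ lie in $\gen S$.
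\end{lemma}

\begin{proof}
A term of $\gen S$ is a $\oplus$-sum of members of $S$ and of members of $\gen S$ not headed by $\oplus$. Those of the second kind that lie in $A$ lie in $S$, because $S$ is closed. This gives necessity. Sufficiency is immediate.
\end{proof}

We now describe all the ways in which a left-hand side can match a term of $\gen S$. The next notion is an AC version of the decompositions of~\cite{YAPA}.

\begin{definition}[Cut]
Let $l\to r$ be in $\Rext$. A \emph{cut} of this rule declares each variable of $l$ to be \emph{fixed}, \emph{free}, or \emph{of type $\oplus$} for one AC symbol $\oplus$. It also specifies a substitution $\gamma$ from the fixed variables to $A$, and a decomposition $l=C[l_1,\dots,l_k]$ in which each \emph{piece} $l_j$ is labelled as one of the following:
\begin{enumerate}
\item[(i)] a term with $l_j\gamma\in S$;
\item[(ii)] a free variable;
\item[(iii)] a \emph{$\oplus$-piece}, that is, a $\oplus$-sum of variables of type $\oplus$ and of terms $u$ with $u\gamma\in A$.
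\end{enumerate}
\end{definition}

There are finitely many cuts, and they can be listed. Fix one, and call its variables of any type $\oplus$ \emph{typed}. A \emph{vector} $\xi$ assigns to each variable $x$ of type $\oplus$ a finite multiset $\xi_x$ over $A_\oplus\cup\{x\}$. If no $\xi_x$ is empty, define the substitution $\theta_\xi$ by
\[
x\theta_\xi=x\gamma\quad(x\text{ fixed}),\qquad x\theta_\xi=x\quad(x\text{ free}),\qquad x\theta_\xi=\xi_x\quad(x\text{ typed}).
\]
For a $\oplus$-piece $l_j$, let $L_j(\xi)$ be the sum of the $v_\oplus(\xi_x)$ over all occurrences of typed variables $x$ in $l_j$. The map $L_j$ is linear, and $v_\oplus(l_j\theta_\xi)=v_\oplus(l_j\gamma)+L_j(\xi)$. We call $\xi$
\begin{itemize}
\item a \emph{solution} if no $\xi_x$ is empty and $v_\oplus(l_j\gamma)+L_j(\xi)\in W_\oplus$ for all $\oplus$ and all $\oplus$-pieces $l_j$;
\item a \emph{period} if $L_j(\xi)\in W_\oplus$ for all $\oplus$ and all $\oplus$-pieces $l_j$.
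\end{itemize}
If $\xi$ is a solution, then $l_j\theta_\xi\in sum(S)$ for every piece $l_j$.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item[(a)] If $l\to r$ is in $\Rext$ and $l\theta\in\gen S$, then there are a cut, a solution $\xi$ and a substitution $\sigma$ with values in $\gen S$ such that $\theta=\theta_\xi\sigma$ on the variables of $l$.
\item[(b)] For each cut one can compute a finite set $B$ of solutions and a finite set $P$ of periods such that every solution has the form $b+p_1+\dots+p_n$ with $b\in B$, $n\ge0$ and $p_i\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Declare $x$ fixed, with $x\gamma=x\theta$, if $x\theta\in A$. Otherwise give $x$ the type $\oplus$ if $x\theta$ is headed by the AC symbol $\oplus$, and declare it free if $x\theta$ is not headed by an AC symbol. We show by induction that every subterm $u$ of $l$ with $u\theta\in\gen S$ decomposes into pieces whose $\theta$-instances lie in $\gen S$.

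If $u\theta\in A$, then all variables of $u$ are fixed and $u\gamma\in S$, so $u$ is a piece of kind (i). Suppose that $u\theta\notin A$. If $u$ is a variable, it is a piece of kind (ii) or (iii). If $u=f(u_1,\dots,u_m)$ and $f$ is not AC, then all $u_i\theta$ lie in $\gen S$ and the induction hypothesis applies.

Finally, let $u$ be headed by an AC symbol $\oplus$, with summands $u_1,\dots,u_m$. Call $u_i$ \emph{outer} if $u_i\theta$ is outside $A$ and is not headed by $\oplus$. For an outer $u_i$, Lemma~\ref{lem:member} gives $u_i\theta\in\gen S$, and the induction hypothesis applies. Each remaining $u_i$ satisfies $u_i\gamma\in A$ or is a variable of type $\oplus$. If there are any, their sum $u'$ is a $\oplus$-piece. Since $u'\theta$ is a partial sum of $u\theta$ and $v_\oplus(u'\theta)=v_\oplus(u\theta)$, Lemma~\ref{lem:member} gives $u'\theta\in\gen S$.

This defines the cut. A free variable $x$ is itself a piece, so we may put $x\sigma=x\theta\in\gen S$. A variable $x$ of type $\oplus$ is a summand of a $\oplus$-piece, so the summands of $x\theta$ outside $A$ lie in $\gen S$. If there are none, put $\xi_x=v_\oplus(x\theta)$. Otherwise let $\xi_x$ be $v_\oplus(x\theta)$ together with one copy of $x$, and let $x\sigma$ be the sum of those summands. Then $\theta=\theta_\xi\sigma$. The vector $\xi$ is a solution because $v_\oplus(l_j\theta_\xi)=v_\oplus(l_j\theta)\in W_\oplus$ for each $\oplus$-piece.

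(b) The solutions are the projections on $\xi$ of the solutions over $\mathbb N$ of the linear system
\[
v_\oplus(l_j\gamma)+L_j(\xi)=\sum_{s\in S}n_{j,s}\,v_\oplus(s)\quad(l_j\text{ a $\oplus$-piece}),\qquad
\#\xi_x=1+m_x\quad(x\text{ typed}),
\]
where $\#\xi_x$ is the cardinality of $\xi_x$. Each solution of such a system is a minimal solution plus a sum of minimal nonzero solutions of the homogeneous system. These two sets are finite and computable~\cite{ConDev}. Let $B$ and $P$ be their projections.
\end{proof}

The next statement is the lifting argument of~\cite[Lemma~11]{AC} and~\cite[Lemmas~1 and~2]{AFN}. We include a proof under our conventions.

\begin{proposition}\label{prop:sat}
The normal forms in a saturated set for $\Gamma$ form a finite basis of $\Gamma$.
\end{proposition}

\begin{proof}
Let $S$ be saturated, and hence closed. We check the hypothesis of Lemma~\ref{lem:head}(b). Let $l\to r$ be in $\Rext$ with $l\theta\in\gen S$, and take $l=C[l_1,\dots,l_k]$, $\xi$ and $\sigma$ from Lemma~\ref{lem:cut}(a). If $|C|\le c_E$, condition~3 applies to $l\theta_\xi\hto r\theta_\xi$ and gives $r\theta_\xi\to^*\gen S$. Applying $\sigma$, we get $l\theta\to^+\gen S$.

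This settles the rules of $\R$, because $|C|\le|l|$. Now let $l=l'\oplus y$, with $l'$ a left-hand side of $\R$. If the piece containing $y$ is not $y$ itself, it has size at least $3$, so $|C|\le|l|-2=|l'|\le c_E$. If it is $y$ itself, the other pieces decompose $l'$. Then $l'\theta$ and $y\theta$ both lie in $\gen S$, and we apply the case already settled to $l'\theta$.

So $S$ is stable, and $\gen S$ contains every deducible normal form. Only normal members of $S$ can occur in the construction of a normal form.
\end{proof}

\subsection{Computing a Basis}

Let $S$ be a finite closed set of ground normal forms. Fix a cut of a rule $l\to r$, with $B$ and $P$ as in Lemma~\ref{lem:cut}(b). We need finite evidence that $r\theta_\xi\to^*\gen S$ for all of its solutions $\xi$, of which there may be infinitely many.

Choose distinct names $c_x$, not occurring in $S$, for the typed variables $x$. Let $\kappa$ be the substitution that extends $\gamma$ by $x\mapsto c_x$ for typed $x$. For $p\in P$ and $b\in B$, define the replacements
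\[
\pi_p:\ c_x\mapsto c_x\oplus p_x,\qquad\qquad \beta_b:\ c_x\mapsto b_x\qquad\qquad(x\text{ of type }\oplus).
\]
They fix all members of $st(S)$. So, on the variables of $l$,
\begin{equation}\label{eq:factor}
\theta_{b+p_1+\dots+p_n}=\kappa\,\pi_{p_1}\cdots\pi_{p_n}\,\beta_b .
\end{equation}

\begin{definition}[Certificate]
A \emph{certificate} for the cut is a finite set $T$ of ground terms such that, for all $t\in T$, $p\in P$ and $b\in B$,
\[
(r\kappa)\nf\in\gen T,\qquad (t\pi_p)\nf\in\gen T,\qquad (t\beta_b)\nf\in\gen S .
\]
\end{definition}

It is decidable whether a given $T$ is a certificate.

\begin{example}
Take two AC symbols $+$ and $*$, the rules $\sub(x+y,y)\to g(x)$ and $g(x+y)\to g(x)*g(y)$, and $S=\{a+b,\,b,\,g(a)\}$. Cut the first rule into the pieces $x+y$ and $y$, with both variables of type $+$. A replacement $\pi_p$ sends $g(c_x)$ to $g(c_x+t_1+\dots+t_m)$, where $t_i\in\{a,b,g(a),x\}$. The normal form of this term is $g(c_x)*g(t_1)*\dots*g(t_m)$, and each $g(t_i)$ lies in $\gen S$. The same calculation applies to the replacements $\beta$, so $S\cup\{g(c_x)\}$ is a certificate.
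\end{example}

\begin{lemma}\label{lem:sound}
If every cut of every rule of $\Rext$ has a certificate, then $S$ is stable.
\end{lemma}

\begin{proof}
Let $T$ be a certificate for a cut. A term $u\in\gen T$ is a context filled with variables and members of $T$. Normalising the images of these members shows that $u\pi_p\to^*\gen T$ and $u\beta_b\to^*\gen S$. Since replacements preserve rewriting, induction on $n$ gives $r\kappa\pi_{p_1}\cdots\pi_{p_n}\to^*\gen T$. By~\eqref{eq:factor} and Lemma~\ref{lem:cut}(b), it follows that $r\theta_\xi\to^*\gen S$ for every solution $\xi$. By Lemma~\ref{lem:cut}(a), $r\theta\to^*\gen S$ whenever $l\theta\in\gen S$. Now apply Lemma~\ref{lem:head}(b).
\end{proof}

To find a certificate, we give the intruder the pieces of $l\kappa$ as extra messages. Associate with the cut the finite set of ground terms
\[
\Delta=S\cup\{\,l_j\kappa\mid l_j\text{ is a piece of kind (iii)}\,\}.
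\]
The key point is that each $\pi_p$ maps the terms deducible from $\Delta$ to terms deducible from $\Delta$.

\begin{lemma}\label{lem:complete}
If $S$ is stable, then every finite basis $T$ of $\Delta\nf$ is a certificate for the cut.
\end{lemma}

\begin{proof}
We have $l\kappa\in\gen\Delta$. So $(r\kappa)\nf=(l\kappa)\nf$ is deducible from $\Delta\nf$, and it lies in $\gen T$.

The replacements $\pi_p$ and $\beta_b$ fix $S$. Let $l_j$ be a $\oplus$-piece. Then $l_j\kappa\pi_p=l_j\kappa\oplus w$, where $w$ consists of variables and of the multiset $L_j(p)\in W_\oplus$. So $w$ is empty or lies in $sum(S)$. Also $l_j\kappa\beta_b=l_j\theta_b\in sum(S)$. Hence
\[
\gen\Delta\pi_p\subseteq\gen\Delta\qquad\text{and}\qquad\gen\Delta\beta_b\subseteq\gen S .
\]
Let $t\in T$, and choose $u\in\gen\Delta$ with $t\approx_E u$. Then $(t\pi_p)\nf=(u\pi_p)\nf$ is deducible from $\Delta\nf$, so it lies in $\gen T$. Finally, $(t\beta_b)\nf=(u\beta_b)\nf$ lies in $\gen S$ because $S$ is stable.
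\end{proof}

Let $D_n(\Gamma)$ consist of $\Gamma$ and the normal forms of the ground terms of $\gen\Gamma$ of size at most $n$. These sets are finite, computable and increasing, and their union is the set of all deducible ground normal forms. If $\Gamma$ has a finite basis, then $D_n(\Gamma)$ contains it for all large $n$, and is then itself a basis.

\medskip\noindent\textbf{Algorithm 1.} The input is $\R$ and $\Gamma$. For $n=1,2,\dots$ and $m=1,\dots,n$:
\begin{enumerate}
\item Let $S$ be the closure of $D_m(\Gamma)$.
\item List the cuts over $S$ of the rules of $\Rext$, and compute $B$, $P$ and $\Delta$ for each.
\item If for every cut the set $D_n(\Delta\nf)$ is a certificate, output $S$ and stop.
\end{enumerate}

\begin{theorem}\label{thm:uniform}
Let $\R$ be AC-convergent. Any output of Algorithm~1 is a finite basis of $\Gamma$. The algorithm halts on every $\Gamma$ if and only if every $\Gamma$ has a finite basis. In particular, a single algorithm decides IDP for all theories in which every $\Gamma$ has a saturated set in the sense of Definition~\ref{def:sat}, with no assumption of computability.
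\end{theorem}

\begin{proof}
Each set $S$ contains $\Gamma$ and consists of deducible ground normal forms. An output is stable by Lemma~\ref{lem:sound}, so it is a basis.

Suppose that every $\Gamma$ has a finite basis. For some $m$ the set $S$ is a basis, and hence stable. Fix this $m$. There are finitely many cuts over $S$, and each of the sets $\Delta\nf$ has a finite basis. So for all large $n$ every $D_n(\Delta\nf)$ is a basis of $\Delta\nf$, and step~3 succeeds by Lemma~\ref{lem:complete}. The converse follows from the first assertion, and the last assertion follows from Proposition~\ref{prop:sat}.
\end{proof}

The output need not meet the size bound in condition~3 of Definition~\ref{def:sat}. That bound plays no part in deciding IDP from a basis.

\section{Theories with Inverses}

The termination of Algorithm~1 on one input relies on the finiteness of bases for other inputs. We now show that this dependence can be removed in the presence of inverses, and that it cannot be removed in general.

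\subsection{Recognising a Basis Directly}

\begin{definition}[Subtraction]
A theory \emph{has subtraction} if for each AC symbol $\oplus$ there is a term $d(x,y)$ without names such that $d(x\oplus y,y)\approx_E x$.
\end{definition}

This covers the theories with inverses of~\cite{AFN}. Indeed, if $x\oplus i_\oplus(x)\approx_E e_\oplus$ and $e_\oplus$ is neutral, we can take $d(x,y)=x\oplus i_\oplus(y)$.

Call a term \emph{pure} unless it is headed by an AC symbol $\oplus$ and has a $\oplus$-summand without names. With subtraction, no proper partial sum of a prime is deducible, for otherwise the complementary sum would be deducible too. Terms without names are deducible, so \emph{all primes are pure}.

Pure generators have the following independence property.

\begin{lemma}\label{lem:sep}
Let $N_0,\dots,N_n$ be disjoint sets of names with union $N$. Let $Q_i$ be a set of pure ground terms whose names lie in $N_i$, and put $K_i=\gen{Q_i\cup(N\setminus N_i)}$. Then
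\[
K_0\cap\dots\cap K_n\subseteq\gen{Q_0\cup\dots\cup Q_n}.
\]
\end{lemma}

\begin{proof}
Let $t$ lie in every $K_i$. We use induction on $|t|$. If the names of $t$ all lie in one $N_i$, then $t\in\gen{Q_i}$. Otherwise $t$ is not a name, a variable or a member of any $Q_i$. If its head is not AC, its arguments lie in every $K_i$ and the induction hypothesis applies.

Suppose that its head is an AC symbol $\oplus$. For each $i$, write $t$ as a sum of members of $Q_i$ headed by $\oplus$ and of members of $K_i$ not headed by $\oplus$. Let $U_i$ be the possibly empty sum of the terms of the first kind. By purity, each summand of $U_i$ contains a name, and all its names lie in $N_i$. So different $U_i$ have no summand in common, and
\[
t=U_0\oplus\dots\oplus U_n\oplus w_1\oplus\dots\oplus w_m
\]
for some further summands $w_j$. For every $i$, the term $w_j$ has greater multiplicity in $t$ than in $U_i$, so it lies in $K_i$. Apply the induction hypothesis to each $w_j$.
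\end{proof}

The next proof resembles the multilinearisation of polynomial identities. We give each period in a redex its own copy of the secret names. We then examine one copy at a time, treating all the others as public.

\begin{lemma}\label{lem:test}
Given an AC-convergent $\R$ and a finite set $Q$ of pure ground normal forms, it is decidable whether $Q$ is stable.
\end{lemma}

\begin{proof}
Let $S$ be the closure of $Q$, so that $\gen S=\gen Q$. Consider a cut over $S$ of a rule $l\to r$ of $\Rext$, and take a new variable $x'$ for each variable $x$ of $l$. The \emph{test terms} of the cut are the terms $l\eta$ for the following substitutions $\eta$.
\begin{itemize}
\item For $b\in B$ and a set $Y$ of typed variables: $x\eta=b_x\oplus x'$ if $x\in Y$ has type $\oplus$, and $x\eta=x\theta_b$ if $x\notin Y$.
\item For $p\in P$: $x\eta=x'\oplus p_x$ if $x$ has type $\oplus$, and $x\eta=x'$ if $x$ is fixed or free.
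\end{itemize}
In the first case each piece becomes a member of $sum(S)$. In the second case each piece becomes a term without names, or the $\oplus$-sum of such a term and $L_j(p)\in W_\oplus$. So all test terms lie in $\gen S$. There are finitely many of them, and we claim that $Q$ is stable if and only if all their normal forms lie in $\gen S$. Necessity is clear.

Assume that all tests succeed. We prove $t\nf\in\gen S$ for $t\in\gen S$ by induction on $d=\hgt(t)$, the case $d=0$ being trivial. By Lemmas~\ref{lem:head}(a) and~\ref{lem:cut}, $t$ is a context filled with terms of $\gen S$, one of which is $u\sigma$, where
\[
u=l\theta_\xi,\qquad \xi=b+p_1+\dots+p_n,
\]
and $\sigma$ has values in $\gen S$. We have $\hgt(u)\le d$. It suffices to prove $u\to^+\gen S$, for then $t\to^+\gen S$ and the induction hypothesis applies.

Choose bijections $\rho_0,\dots,\rho_n$ from the names of $S$ onto disjoint sets of names $N_0,\dots,N_n$, with union $N$. Let $\rho$ be the replacement that undoes all of them. Let $\hat u=l\hat\theta$, where $x\hat\theta=x\gamma\rho_0$ for fixed $x$, $x\hat\theta=x$ for free $x$, and
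\[
x\hat\theta=b_x\rho_0\oplus(p_1)_x\rho_1\oplus\dots\oplus(p_n)_x\rho_n\qquad(x\text{ of type }\oplus).
\]
Then $\hat u\rho=u$, so $\hgt(\hat u)\le d$.

Fix $i$. Let $\iota$ be the injective renaming that undoes $\rho_i$ and turns the names in $N\setminus N_i$ into new variables. Then $\hat u\iota=l\eta\tau$, where $l\eta$ is a test term and $\tau$ sends the primed variables to terms without names. For $i=0$, use the test given by $b$, with $Y$ the set of those $x$ for which some $(p_j)_x$ is nonempty. For $i>0$, use the test given by $p_i$, noting that no $b_x$ is empty. Hence
\[
\hat u\iota\ \to^+\ ((l\eta)\nf)\tau\ \in\ \gen S .
\]
Since $\hgt(\hat u\iota)=\hgt(\hat u)\le d$, this reduct has height less than $d$. The induction hypothesis gives $(\hat u\iota)\nf\in\gen Q$. Undoing $\iota$, we obtain $\hat u\nf\in\gen{Q\rho_i\cup(N\setminus N_i)}$.

This holds for every $i$, so $\hat u\nf\in\gen{Q\rho_0\cup\dots\cup Q\rho_n}$ by Lemma~\ref{lem:sep}. As $\hat u$ is reducible, we conclude that $u=\hat u\rho\to^+(\hat u\nf)\rho\in\gen Q$.
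\end{proof}

\noindent\textbf{Algorithm 2.} The input is $\R$ and $\Gamma$. For $m=1,2,\dots$:
\begin{enumerate}
\item Let $Q$ be the set of pure members of $D_m(\Gamma)$.
\item If $\Gamma\subseteq\gen Q$ and $Q$ is stable, output $Q$ and stop.
\end{enumerate}

\begin{theorem}\label{thm:inverses}
Let $\R$ be AC-convergent. Any output of Algorithm~2 is a finite basis of $\Gamma$. If the theory has subtraction, in particular if all its AC symbols have inverses, then the algorithm halts on a given $\Gamma$ if and only if that $\Gamma$ has a finite basis.
\end{theorem}

\begin{proof}
Step~2 is effective by Lemma~\ref{lem:test}, and it succeeds exactly when $Q$ is a basis. Suppose that the theory has subtraction and that $\Gamma$ has a finite basis. Then the primes of $\Gamma$ are ground, pure and finite in number. For large $m$ they all belong to $Q$, which is then a basis.
\end{proof}

Termination can now be proved by arguments that give no method of construction.

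\begin{corollary}\label{cor:dickson}
Suppose that the theory has one AC symbol and has subtraction. If the summands of the primes of $\Gamma$ range over a finite set, then Algorithm~2 halts on $\Gamma$.
\end{corollary}

\begin{proof}
No prime is a proper partial sum of another. So the primes form an antichain of multisets over a finite set, and Dickson's lemma shows that there are finitely many.
\end{proof}

\begin{example}[Abelian Groups]
Take the usual rules for Abelian groups, as in~\cite{AFN}, with no assumption that the group is finite. A normal form other than $0$ is a sum of names, variables and inverses of these. The summands of a prime can only be names of $\Gamma$ and their inverses. By Corollary~\ref{cor:dickson}, Algorithm~2 halts on every $\Gamma$.
\end{example}

\subsection{Undecidability without Inverses}\label{sec:machine}

Fix a deterministic two-counter machine with initial state $q_0$ and final state $q_f$. Write its configurations as terms $q(s^i(0),s^j(0))$. Its transitions $\lambda\Rightarrow\mu$ have the forms
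\[
q(x,y)\Rightarrow q'(s(x),y),\qquad q(s(x),y)\Rightarrow q'(x,y),\qquad q(0,y)\Rightarrow q'(0,y),
\]
or the analogous forms for the second counter. The left sides are pairwise non-unifiable, and a configuration has a successor exactly when its state is not $q_f$. Put $I_n=q_0(s^n(0),0)$. We choose the machine so that it is undecidable, given $n$, whether it halts from $I_n$~\cite{Minsky}.

The theory $E_1$ has one AC symbol $+$, constants $0,1,e$, and the following rules, in which $u,v,w,x,y,z$ are variables:
\begin{align}
\sub(u+v,\,v)&\to\cnt(e+u,\,1)\tag{R1}\\
\cnt(e+a(z,w)+a(z,w)+u,\ v)&\to\cnt(e+a(z,w)+u,\ 1+v)\tag{R2}\\
\cnt(e+a(z,w)+a(z,w),\ v)&\to\run(z,v,w)\tag{R3}\\
\run(\lambda,\,1+v,\,w)&\to\run(\mu,v,w)\tag{R4}\\
\run(q(x,y),1,w)&\to 0\qquad(q\ne q_f)\tag{R5}\\
\run(q_f(x,y),1,w)&\to w.\tag{R6}
\end{align}
There is one rule (R4) for each transition $\lambda\Rightarrow\mu$, and one with $\lambda=\mu=q_f(x,y)$.

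This system is AC-convergent. Every step decreases the size, if $\sub$ is counted twice. The symbols $\sub$, $\cnt$ and $\run$ occur in left-hand sides only at the root, so all overlaps are at the root. Different left-hand sides have no common instance, and every rule except (R2) matches a term in at most one way. Two different applications of (R2) delete copies of two different repeated summands, and they are joined by deleting the other copy.

\begin{theorem}\label{thm:single}
Let $k$ be a name and let $\Gamma_n=\{e+a(I_n,k)\}$. In the theory $E_1$, every $\Gamma_n$ has a saturated set in the sense of Definition~\ref{def:sat}, and it is undecidable whether $\Gamma_n\vdash k$.
\end{theorem}

\begin{proof}
Write $\alpha=a(I_n,k)$. For $m\ge2$ we have
\begin{equation}\label{eq:run}
\begin{split}
\sub(m\cdot(e+\alpha),\,m\cdot e)&\to\cnt(e+m\cdot\alpha,\,1)\to^*\cnt(e+2\cdot\alpha,\,(m-1)\cdot1)\\
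&\to\run(I_n,\,(m-1)\cdot1,\,k).
\end{split}
\end{equation}
The last term reduces to $k$ if the machine halts from $I_n$ within $m-2$ steps, and to $0$ otherwise. So $\Gamma_n\vdash k$ if the machine halts.

Let $A=st(\Gamma_n)\cup\{1\}$. Put $S=A$ if the machine halts from $I_n$, and $S=A\setminus\{\alpha,k\}$ otherwise. In both cases $st(S)=A$, and conditions 1, 2, 4 and~5 of Definition~\ref{def:sat} hold. It remains to verify condition~3. Once this is done, Proposition~\ref{prop:sat} shows that $\Gamma_n\nvdash k$ in the second case, because $k\notin\gen S$.

Let $t\in\gen S$ and $t\hto M$. We first find a reduct $M'\in\gen S$ of $M$, and then bound its context.

\emph{Finding $M'$.} If the machine halts, $\gen S$ contains all terms with no name other than $k$, and we take $M'=M$. Suppose that it does not halt. We use two facts.
\begin{itemize}
\item By Lemma~\ref{lem:member}, a sum lies in $\gen S$ exactly when each summand is $\alpha$ or lies in $\gen S$, and $\alpha$ occurs at most as often as $e$. In particular, deleting a summand other than $e$ preserves membership.
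\item If a term of $\gen S$ is not headed by $+$, its arguments lie in $\gen S$.
\end{itemize}
We have $t=l\theta$ or $t=l\theta+t'$ for one of the rules $l\to r$ above. The summand $l\theta$ is reducible, so it is outside $A$. By Lemma~\ref{lem:member}, $l\theta$ and $t'$ lie in $\gen S$, and so do the arguments of $l\theta$. It therefore suffices to reduce $r\theta$ into $\gen S$.

For (R2) and (R4)--(R6), the two facts give $r\theta\in\gen S$. For (R3), the first argument contains only one summand $e$. So $a(z,w)\theta\ne\alpha$, the terms $z\theta$ and $w\theta$ lie in $\gen S$, and again $r\theta\in\gen S$.

For (R1), write $u\theta=m\cdot\alpha+u'$, where $m\ge0$ and $u'$ is a possibly empty sum whose summands all lie in $\gen S$. If $m\le1$, then $r\theta\in\gen S$. If $m\ge2$ and $u'$ is nonempty, then (R2) reduces $r\theta$ to $\cnt(e+\alpha+u',\,m\cdot1)\in\gen S$. If $m\ge2$ and $u'$ is empty, then $r\theta\to^*0$ as in~\eqref{eq:run}.

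\emph{Bounding the context.} Let $\nu(t)$ count the occurrences in $t$ of subterms that are outside $A$, are not variables and are not headed by $+$. Members of $sum(S)$ contain no such occurrence. So $\nu(t)\le c_E$ when $t$ is as in condition~3. Each right-hand side is linear and has at most three function symbols other than $+,0,1,e$. Hence $\nu(M)\le\nu(t)+3$, and the two further reducts chosen for (R1) satisfy the same bound.

By Lemma~\ref{lem:member}, a term of $\gen S$ is the sum of at most one member of $sum(S)$ and of terms of the kind counted by $\nu$, whose arguments again lie in $\gen S$. Apply this recursively to $M'$. The resulting context has at most one hole at the top level. Each counted occurrence adds its head symbol, at most one $+$ and at most three holes. So the size of the context is at most $5\nu(M')+1\le5c_E+16$. This is at most $c_E^2$, since (R2) gives $c_E\ge13$.
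\end{proof}

\begin{remark}
It follows that no algorithm for $E_1$ returns a finite basis on all inputs that have one. The proof also shows that $A\setminus\{\alpha,k\}$ is stable exactly when the machine does not halt. Its only impure member is $e+\alpha$, so one impure term is enough to make Lemma~\ref{lem:test} fail. By Theorem~\ref{thm:uniform}, some other set of messages has no finite basis in $E_1$.
\end{remark}

\section{Deduction Problem without Normal Forms}

Condition~4 of Definition~\ref{def:sat} was used in Lemma~\ref{lem:head}, to deal with reductions inside a member of $S$. Without it, a theory can hide an entire computation behind one inner redex that is never contracted.

We use the machine of Section~\ref{sec:machine}, but give the state symbols two more arguments. For $\lambda=q(t_1,t_2)$, write $\lambda\{t_3,t_4\}$ for $q(t_1,t_2,t_3,t_4)$. The theory $E_2$ has no AC symbols. Its rules are
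\begin{align*}
\nxt(\lambda\{w,s(v)\})&\to\mu\{w,f(v)\}, & \pred(s(x))&\to x,\\
\nxt(q_f(x,y,w,s(v)))&\to w, & f(0)&\to s(0),
\end{align*}
with one rule of the first kind for each transition $\lambda\Rightarrow\mu$. The system is left-linear and has no overlaps, so it is confluent. Every step decreases the number of occurrences of $\pred$ and $f$ plus twice the number of occurrences of $\nxt$, so it terminates. All right-hand sides are irreducible.

\begin{theorem}\label{thm:nf}
In the theory $E_2$, every $\Gamma$ has a finite set that satisfies conditions 1, 2, 3 and~5 of Definition~\ref{def:sat} and is computable in polynomial time. Nevertheless, IDP is undecidable for $E_2$.
\end{theorem}

\begin{proof}
Let $A_0=st(\Gamma)\cup\{0,s(0)\}$, a set of normal forms, and let
\[
U=st\bigl(A_0\cup\{M\mid \nxt(t)\hto M\text{ for some }t\in A_0\}\bigr).
\]
Each member of $U\setminus A_0$ is headed by $s$, is headed by $f$, or is headed by a state symbol and has its last argument headed by $f$. Let $S$ be the least set containing $\Gamma\cup\{0,s(0)\}$ such that:
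\begin{enumerate}
\item[(a)] if $g(t_1,\dots,t_m)\in U$ with $g\in\Sigma$ and all $t_i\in S$, then $g(t_1,\dots,t_m)\in S$;
\item[(b)] if $t\in S$, and $\pred(t)\hto M$ or $\nxt(t)\hto M$, then $M\in S$.
\end{enumerate}
For $t\in U$, a head step from $\nxt(t)$ is possible only if $t\in A_0$. Hence $S\subseteq U$, and $S$ is computable in polynomial time. Conditions 1, 2 and~5 are immediate.

For condition~3, let $C[S_1,\dots,S_m]=l\theta$ with $|C|\le c_E$, where each $S_i$ is a variable or a member of $S$. If the rule is $f(0)\to s(0)$, its result is in $S$. Otherwise $l$ is headed by $\nxt$ or $\pred$. Members of $U$ with these heads are normal, so the head of $l$ belongs to $C$. If its argument in $C$ is a hole, then $r\theta\in S$ by (b).

In the remaining case, the second symbol of $l$ also belongs to $C$. Each variable $x$ of $l$ lies directly below that symbol, or below one further $s$. So either $x\theta$ is a filled subcontext of $C$, or $s(x\theta)\in S$, in which case $x\theta\in S$ by (b). Thus $r\theta$ is a context of size at most $|r|\,c_E\le c_E^2$, filled with variables and members of $S$. This proves condition~3.

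For undecidability, let $k$ be a name and let $\Gamma_n$ consist of the single message $I_n\{k,s(0)\}$. If $c'$ is the successor of a configuration $c$, then
\[
\nxt(c\{k,s(0)\})\to c'\{k,f(0)\}\to c'\{k,s(0)\}.
\]
So $\Gamma_n\vdash k$ if the machine halts from $I_n$.

Suppose that it does not halt. Let $S_\infty$ be the set of all terms $c\{k,s(0)\}$ with $c$ reachable from $I_n$. These are normal forms. Let $l\theta\in\gen{S_\infty}$, so that its argument lies in $\gen{S_\infty}$. If the argument is in $S_\infty$, then $l\theta\to^+S_\infty$ by the display. Otherwise all variables of $l$ take values in $\gen{S_\infty}$, because no member of $S_\infty$ is headed by $s$, and so $r\theta\in\gen{S_\infty}$. By Lemma~\ref{lem:head}(b), $S_\infty$ is stable. Since $\Gamma_n\subseteq S_\infty$ and $k\notin\gen{S_\infty}$, we have $\Gamma_n\nvdash k$.
\end{proof}

\begin{remark}
Conditions 1, 2, 3 and~5 are the original conditions of~\cite{AC}, once the public names of a frame are added to $\Gamma$. The general decidability theorem for deduction in~\cite{AC}, and its restatement in~\cite[Theorem~2.8]{BDEMR}, therefore need a correction such as that of~\cite{AFN}. This is not a counterexample to decidability for the particular classes of theories treated in those papers.
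\end{remark}

\section{Conclusion}

For AC-convergent theories with public function symbols, IDP is decidable as soon as every finite set of messages has a finite basis, and one algorithm serves all such theories. To apply local stability, in the form of Definition~\ref{def:sat}, it is therefore enough to prove that saturated sets exist. The condition on normal forms cannot be omitted from that proof. Inverses, introduced in~\cite{AFN} for reasons of efficiency, also matter for computability: with them a finite basis can be found for each individual input that has one, and without them this can be impossible. We have not studied whether the enumerations in the two algorithms can be replaced by a saturation strategy efficient enough for a tool.

\end{document}
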